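# Matrix Equation Constraints That Can Be Dissolved by a Bounded Number of Matrix Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** The penalty function ExPen of Xiao and Liu removes the constraint $X^\top X=I$ by composing the objective with one cubic matrix polynomial, the same for all sizes. We determine which constraints can be dissolved in this way, among all systems of polynomial equations with scalar coefficients in matrix variables and their transposes. Four properties are equivalent: dissolving mappings of bounded degree exist size by size; the feasible sets are manifolds with tangent projectors of bounded degree; the coordinate algebra is quasi-free; and one matrix polynomial dissolves the constraints in all sizes. The resulting penalty function is exact in a spectral-norm neighborhood of the feasible points of bounded norm, with constants independent of the size. For orthogonal matrices subject to the relations of a finitely presented, residually finite group, we prove more. Dissolving mappings of any form with uniformly bounded Jacobians in the spectral norm exist if and only if the group is virtually free, and then a polynomial one exists. Finally, no algorithm decides whether a given system has a dissolving polynomial.

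## 1 Introduction

We study optimization problems of the form

$$
\min_{X=(X_1,\dots,X_g)} f(X)\qquad\text{s.t.}\qquad c_1(X)=0,\ \dots,\ c_q(X)=0, \tag{MCP}
$$

where $X_1,\dots,X_g$ are real, possibly rectangular, matrices.

**Assumption 1.1 (Blanket assumptions).**

1. Each $c_l$ is a real linear combination of products of the matrices $X_i$, $X_i^\top$ and identity matrices. Its coefficients do not depend on the sizes.
2. The function $f$ is twice continuously differentiable.

No constraint qualification is assumed. This class contains the Stiefel, Grassmann and flag manifolds, biorthogonal pairs, fixed-rank matrices paired with their pseudoinverses, and orthogonal representations of groups. Constraints that involve data matrices or individual entries are not covered.

### 1.1 Motivation

For the Stiefel manifold, Xiao and Liu [1] introduced the smooth exact penalty function

$$
f\Big(X\big(\tfrac32I-\tfrac12X^\top X\big)\Big)+\tfrac\beta4\|X^\top X-I\|_F^2 .
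$$

Its gradient costs one gradient of $f$ and a fixed number of matrix products, whatever the size of $X$.

Xiao, Liu and Toh [2] extended the idea to regular equality constraints, with the cubic replaced by a *constraint dissolving mapping*. Their general mapping solves a linear system involving the constraint Jacobian. Formulas that use only products have been found one family at a time, for instance for generalized orthogonality constraints [2, 3, 4]. In a fixed size, Nie [5] obtains polynomial Lagrange multipliers for systems that are nonsingular over $\mathbb C$, but their degree may grow with the size. These works leave open which constraints share the main computational advantage of ExPen.

The answer involves the quasi-free algebras of Schelter [6] and Cuntz and Quillen [7]. These are the algebras whose relations can be corrected from first to second order. Their representation spaces are smooth [8], but the converse fails [9]. We show that a converse holds once smoothness is required with a uniform degree bound.

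Related correction schemes appear in the stability theory of groups [10, 11], and virtually free groups are known to be stable in the spectral norm [12].

### 1.2 Contributions

**A characterization.** Theorem 3.3 proves the four-way equivalence stated in the abstract. The size-by-size mappings may be arbitrary polynomials of bounded degree in the entries, with no symmetry and no relation between different sizes. They may also use invariant scalar functions, such as norms, as coefficients. In particular, whenever a tangent projection can be computed with a bounded number of products, so can a smooth exact penalty function.

**Exactness with size-independent constants.** Theorems 3.6 and 3.7 show that every dissolving polynomial yields a penalty function with the same first-order stationary points, second-order stationary points and local minimizers as MCP. This holds in a spectral-norm neighborhood of the feasible points of bounded norm. We make no claim outside that neighborhood.

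**Rigidity for group constraints.** For finitely presented, residually finite groups, Theorem 4.5 drops the degree bound. If dissolving mappings of any kind have uniformly bounded Jacobians in the spectral norm, then a polynomial one exists and the group is virtually free. The key step is an $\ell^1$ version of Dunwoody's theorem on groups of cohomological dimension one [13].

### 1.3 Notations

The sizes form a vector $n=(n_1,\dots,n_k)$ of nonnegative integers. The variable $X_i$ has size $n_{t(i)}\times n_{t'(i)}$, where the *types* $t(i),t'(i)\in\{1,\dots,k\}$ are fixed. The space of such tuples is $\mathbb E_n$, the feasible set is $\mathcal M_n$, and $\mathcal M=\bigcup_n\mathcal M_n$. We put

$$
\|X\|_2=\max_i\|X_i\|_2,\qquad \|X\|_F^2=\sum_i\|X_i\|_F^2,\qquad \|X\|_*=\sum_i\|X_i\|_* ,
$$

where $\|\cdot\|_*$ is the nuclear norm.

The group $\mathcal O_n=\prod_jO(n_j)$ acts by $(U\cdot X)_i=U_{t(i)}X_iU_{t'(i)}^\top$. For a tuple $S=(S_1,\dots,S_k)$ of skew-symmetric matrices, the corresponding velocity is $[S,X]_i=S_{t(i)}X_i-X_iS_{t'(i)}$. The set $\mathcal M$ is closed under this action and under direct sums.

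### 1.4 Organization

Section 2 gives the definitions and two algebraic lemmas. Section 3 proves the characterization and the exactness results. Section 4 treats examples and group constraints, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Definitions

A *letter* is one of the symbols $x_i,x_i^\top$. Each letter $v$ has a row type $t(v)$ and a column type $t'(v)$. A *word* is a product of letters with matching types, and $e_j$ is the empty word of type $j$. Let $\mathcal F$ be the real algebra with the words as a basis, in which mismatched products are zero. An element $r\in\mathcal F$ evaluates at $X\in\mathbb E_n$ to a $k\times k$ block matrix $r(X)$.

**Definition 2.1.** The *vanishing ideal* and the *coordinate algebra* are

$$
\mathcal I=\{r\in\mathcal F: r(Y)=0\ \text{for all }Y\in\mathcal M\},\qquad \mathcal R=\mathcal F/\mathcal I .
$$

For $Y\in\mathcal M_n$, let $\mathcal T_Y=\{E\in\mathbb E_n:\mathrm Dr(Y)[E]=0\text{ for all }r\in\mathcal I\}$.

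The space $\mathcal T_Y$ contains the velocity of every feasible curve through $Y$, and in particular every $[S,Y]$.

**Definition 2.2 (cf. [2]).** A $C^1$ mapping $\mathcal A$ from a neighborhood of $\mathcal M_n$ to $\mathbb E_n$ is a *dissolving mapping* if

$$
\mathcal A(Y)=Y\quad\text{and}\quad \mathrm D\mathcal A(Y)[E]\in\mathcal T_Y\qquad\text{for all }Y\in\mathcal M_n,\ E\in\mathbb E_n .
$$

A *dissolving formula* is a tuple of elements $\mathcal A_i\in e_{t(i)}\mathcal Fe_{t'(i)}$ that defines a dissolving mapping for every $n$.

Even a weak form of exactness forces this property.

**Proposition 2.3.** Let $\mathcal A$ and $P\ge0$ be $C^1$, with $\mathcal A(Y)=Y$ and $P(Y)=0$ on $\mathcal M_n$. Suppose that for every polynomial $f$ there is a $\beta$ such that all global minimizers of MCP are stationary for $f\circ\mathcal A+\beta P$. Then $\mathcal A$ is a dissolving mapping.

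*Proof.* Take $f$ to be an entry of $r(X)$ with $r\in\mathcal I$. Every feasible $Y$ is a global minimizer, and $\nabla P(Y)=0$. Hence $\mathrm Dr(Y)\circ\mathrm D\mathcal A(Y)=0$. ∎

**Remark 2.4.** Penalty functions that involve $\nabla f$, such as PenC [14], lead to the same notion. Let $f\mapsto h_f$ be an affine rule with $h_f=f$ on $\mathcal M_n$. Suppose that $\nabla h_f(Y)=0$ whenever $f$ is linear, $Y\in\mathcal M_n$ and $\nabla f\perp\mathcal T_Y$. Then $\langle G,\mathcal A(X)\rangle=h_{\langle G,\cdot\rangle}(X)-h_0(X)$ defines a dissolving mapping.

**Definition 2.5.** A mapping has *degree at most $m$* if it is a finite sum $\sum_j\sigma_j(X)P_j(X)$ of the following kind. Each $P_j$ is a polynomial mapping of degree at most $m$ in the entries of $X$. Each $\sigma_j$ is an $\mathcal O_n$-invariant real $C^1$ function on an invariant neighborhood of $\mathcal M_n$.

A program that uses $l$ matrix or Hadamard products and any number of affine operations has degree at most $2^l$.

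**Definition 2.6 ([7]).** A real algebra is *quasi-free* if its projective dimension as a bimodule over itself is at most one. Equivalently, its second Hochschild cohomology vanishes for all bimodules.

### 2.2 Noncommutative differentials

Consider the projective $\mathcal R$-bimodules

$$
\Lambda=\bigoplus_{v}\mathcal Re_{t(v)}\otimes e_{t'(v)}\mathcal R,\qquad 
\mathcal B=\bigoplus_{j}\mathcal Re_j\otimes e_j\mathcal R ,
$$

where $v$ runs over the letters. Elements of $\Lambda$ are called *forms*, and $a\otimes b$ in the summand of $v$ is written $a\,\mathrm dv\,b$. At a feasible point $Y$, a form is evaluated by

$$
(a\,\mathrm dv\,b)(Y)[E]=a(Y)\,v(E)\,b(Y).
$$

Let $\partial:\mathcal F\to\Lambda$ be the derivation with $\partial v=\mathrm dv$ and $\partial e_j=0$. Then $(\partial r)(Y)[E]=\mathrm Dr(Y)[E]$. For $r\in\mathcal I$ we have $\partial(arb)=a\,(\partial r)\,b$, so $\mathcal N=\partial\mathcal I$ is a sub-bimodule of $\Lambda$. Finally, define

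$$
\iota:\Lambda\to\mathcal B,\qquad \iota(a\,\mathrm dv\,b)=av\otimes b-a\otimes vb .
$$

The first lemma is standard [7]. We include its short proof.

**Lemma 2.7.** The kernel of $\iota$ is $\mathcal N$. The algebra $\mathcal R$ is quasi-free if and only if $\mathcal N$ is a direct summand of $\Lambda$.

*Proof.* Put $z=\sum_je_j\otimes e_j$. Then $\iota(\partial r)=rz-zr$, so $\mathcal N\subset\ker\iota$. The linear map $\mathcal B\to\Lambda/\mathcal N$ given by $a\otimes b\mapsto-a\,\partial b$ is well defined. It sends $\iota(\omega)$ to the class of $\omega$. Hence $\ker\iota=\mathcal N$.

If $\sum_l a_lb_l=0$, then $\sum_l a_lzb_l=-\sum_l a_l\,\iota(\partial b_l)$. Thus the image of $\iota$ is the kernel of the multiplication map $\mathcal B\to\mathcal R$, and

$$
0\to\Lambda/\mathcal N\to\mathcal B\to\mathcal R\to0
$$

is exact. Since $\mathcal B$ is projective, $\mathcal R$ is quasi-free exactly when $\Lambda/\mathcal N$ is projective. Since $\Lambda$ is projective, this means that $\mathcal N$ is a direct summand. ∎

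The second lemma turns identities between matrices into identities between forms.

**Lemma 2.8.** Let $\omega\in\Lambda$.

1. If $\omega(Y)[E]=0$ for all $Y\in\mathcal M$ and all $E$, then $\omega=0$.
2. If $\omega(Y)\big[[S,Y]\big]=0$ for all $Y\in\mathcal M$ and all $S$, then $\omega\in\mathcal N$.

*Proof.* Suppose that $\sum_la_l\otimes b_l\in\mathcal Re_j\otimes e_{j'}\mathcal R$ satisfies

$$
\sum_l a_l(Y)\,K\,b_l(Y')=0\qquad\text{for all }Y,Y'\in\mathcal M\text{ and all }K. \tag{2.1}
$$

We may take the $b_l$ linearly independent. Choosing matrix units for $K$ shows that $\sum_l a_l(Y)_{\mu\nu}\,b_l=0$ in $\mathcal R$ for each entry $(\mu,\nu)$. So every $a_l$ vanishes on $\mathcal M$, and the tensor is zero.

For part 1, evaluate $\omega$ at $Y\oplus Y'$ in a direction whose only nonzero component is $E_i=\begin{pmatrix}0&K\\0&0\end{pmatrix}$. The two off-diagonal blocks of the result give (2.1) for the summands of $x_i$ and $x_i^\top$, respectively.

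For part 2, note that

$$
(a\,\mathrm dv\,b)(Y)\big[[S,Y]\big]=a(Y)\big(Sv(Y)-v(Y)S\big)b(Y).
$$

Evaluate at $Y\oplus Y'$ with $S_j=\begin{pmatrix}0&K\\-K^\top&0\end{pmatrix}$ as the only nonzero component. The upper right block gives (2.1) for the $j$th summand of $\iota(\omega)$. Hence $\iota(\omega)=0$, and Lemma 2.7 applies. ∎

## 3 Existence and Properties of Dissolving Formulas

For a dissolving formula $\mathcal A$, we write $J_X=\mathrm D\mathcal A(X)$ and $u(X)=X-\mathcal A(X)$. The components of $u$ lie in $\mathcal I$. Hence, at a feasible $Y$, the map $J_Y$ is the identity on $\mathcal T_Y$, and so it is a projector onto $\mathcal T_Y$. Projectors are not assumed to be orthogonal.

### 3.1 Smoothness of the feasible set

**Lemma 3.1.** Let $\mathcal A$ be a dissolving formula. For every $W\in\mathbb E_n$, the flow of $\dot X=J_XW$ preserves $\mathcal M_n$. Moreover, $\mathcal M_n$ is an embedded submanifold with tangent spaces $\mathcal T_Y$. Its components may have different dimensions.

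*Proof.* Let $r\in\mathcal I$. The expression $\mathrm Dr(X)[J_XW]$ is a sum of terms $a(X)v(W)b(X)$ with $a,b\in\mathcal F$. It vanishes at all feasible points of all sizes, so the corresponding form is zero by Lemma 2.8. The kernel of $\mathcal F\otimes\mathcal F\to\mathcal R\otimes\mathcal R$ is $\mathcal I\otimes\mathcal F+\mathcal F\otimes\mathcal I$. We can therefore arrange that $a\in\mathcal I$ or $b\in\mathcal I$ in each term.

Fix $n$, and consider the polynomial ideal generated by the entries of all $r(X)$ with $r\in\mathcal I$. Finitely many of these entries generate it; collect them in a vector $\varphi$. Along a trajectory, the previous paragraph gives a linear equation $\dot\varphi=B(\tau)\varphi$ with continuous coefficients. If $\varphi$ starts at zero, it stays zero. This proves the first claim.

Fix $Y\in\mathcal M_n$ and put $Q=I-J_Y$. The mapping $Qu:\mathbb E_n\to\ker J_Y$ has the surjective derivative $Q$ at $Y$. Near $Y$, its zero set $\mathcal M'$ is therefore a manifold with tangent space $\mathcal T_Y$ at $Y$, and it contains $\mathcal M_n$.

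Send a small $W\in\mathcal T_Y$ to the time-one point of the flow from $Y$. This map takes values in $\mathcal M_n$, and its derivative at $0$ is the identity. It thus covers a neighborhood of $Y$ in $\mathcal M'$. So $\mathcal M_n=\mathcal M'$ near $Y$. ∎

### 3.2 The characterization

Let $\mathcal P_m$ be the finite-dimensional space of tuples $\pi=(\pi_1,\dots,\pi_g)$ in which $\pi_i\in e_{t(i)}\Lambda e_{t'(i)}$ is a combination of terms $a\,\mathrm dv\,b$, with words $a,b$ of total length at most $m$. Write $\pi_YE=(\pi_i(Y)[E])_i$. We call $\pi$ *valid at* $Y\in\mathcal M$ if

$$
\pi_YE\in\mathcal T_Y\ \text{ for all }E,\qquad \pi_Y[S,Y]=[S,Y]\ \text{ for all }S. \tag{3.1}
$$

**Lemma 3.2.** Let $Y\in\mathcal M_n$. Suppose that $\mathcal M_{2n}$ has a dissolving mapping of degree at most $m$, or that it is a submanifold with a field of tangent projectors of degree at most $m$. Then some $\pi\in\mathcal P_m$ is valid at $Y$.

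*Proof.* Put $\hat Y=Y\oplus Y$ and $\hat E=E\oplus(-E)$. We first construct a polynomial mapping $L(X)[E']$, linear in $E'$ and of degree at most $m$ in $X$, such that for all $U\in\mathcal O_{2n}$,

$$
L(U\cdot\hat Y)[U\cdot\hat E]\in\mathcal T_{U\cdot\hat Y},\qquad 
L(U\cdot\hat Y)[U\cdot\hat E]=U\cdot\hat E\ \text{ if }E=[S,Y]. \tag{3.2}
$$

When $E=[S,Y]$, the direction $\hat E=[S\oplus(-S),\hat Y]$ is the velocity of a feasible curve. So for a projector field $\sum_j\sigma_jP_j$ we can take $L=\sum_j\sigma_j(\hat Y)P_j$.

For a dissolving mapping $\mathcal A=\sum_j\sigma_jP_j$, take $L=\sum_j\sigma_j(\hat Y)\,\mathrm DP_j$. Exchanging the two summands is an element of $\mathcal O_{2n}$ that fixes $\hat Y$ and sends $\hat E$ to $-\hat E$. By invariance, $\mathrm D\sigma_j(U\cdot\hat Y)[U\cdot\hat E]=0$. Hence $L$ agrees with $\mathrm D\mathcal A$ at the arguments in (3.2). Since $\mathrm D\mathcal A$ fixes velocities of feasible curves, (3.2) follows.

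Now replace $L$ by its Haar average $\int U^{-1}\cdot L(U\cdot X)[U\cdot E']\,\mathrm dU$. The average is equivariant and still satisfies (3.2). By the first fundamental theorem for orthogonal groups, invariant tensors are spanned by complete contractions of indices of equal type [15, 16]. Each component of $L$ is therefore a linear combination of terms

$$
\tau(X)\,a(X)v(E')b(X)\qquad\text{and}\qquad \tau(X)\operatorname{tr}\big(v(E')a(X)\big)\,b(X).
$$

Here $\tau$ is a product of traces of words, and $a,b$ are words of total length at most $m$.

Terms of the second kind vanish at $(\hat Y,\hat E)$. In terms of the first kind, replace $\tau(X)$ by the number $\tau(\hat Y)$. This gives $\pi\in\mathcal P_m$ with

$$
L(\hat Y)[\hat E]=\pi_YE\oplus(-\pi_YE).
$$

Then (3.2) implies (3.1). ∎

**Theorem 3.3.** For constraints as in Assumption 1.1, the following are equivalent.

- **(a)** There is an $m$ such that every $\mathcal M_n$ has a dissolving mapping of degree at most $m$.
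- **(b)** There is an $m$ such that every $\mathcal M_n$ is a submanifold with a field of tangent projectors of degree at most $m$.
- **(c)** The coordinate algebra $\mathcal R$ is quasi-free.
- **(d)** A dissolving formula exists.

*Proof.* Clearly (d) implies (a), and it implies (b) by Lemma 3.1.

*(a) or (b) implies (d).* Let $\mathcal V_Y\subset\mathcal P_m$ be the set of tuples valid at $Y$. It is an affine subspace, and it is nonempty by Lemma 3.2. Testing (3.1) on block-diagonal directions shows that

$$
\mathcal V_{Y\oplus Y'}\subset\mathcal V_Y\cap\mathcal V_{Y'} .
$$

Choose $Y_0$ with $\dim\mathcal V_{Y_0}$ minimal. Then $\mathcal V_{Y_0}=\mathcal V_{Y_0\oplus Y}\subset\mathcal V_Y$ for every $Y$. So one tuple $\pi$ is valid at all feasible points.

The form $\mathrm dx_i-\pi_i$ vanishes on all directions $[S,Y]$. By Lemma 2.8 it equals $\partial u_i$ for some $u_i\in\mathcal I$, and we may take $u_i=e_{t(i)}u_ie_{t'(i)}$. The tuple $\mathcal A=x-u$ fixes feasible points and satisfies $\mathrm D\mathcal A(Y)=\pi_Y$. It is a dissolving formula.

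*(d) implies (c).* Define a bimodule map $\psi:\Lambda\to\mathcal N$ by

$$
\psi(\mathrm dx_i)=\partial u_i,\qquad \psi(\mathrm dx_i^\top)=\partial(u_i^\top). \tag{3.3}
$$

For $r\in\mathcal I$ and feasible $Y$, the chain rule gives

$$
(\partial r-\psi(\partial r))(Y)[E]=\mathrm Dr(Y)\big[E-\mathrm Du(Y)[E]\big]. \tag{3.4}
$$

The right side is zero. By Lemma 2.8, $\psi$ is the identity on $\mathcal N$. So $\mathcal N$ is a direct summand, and Lemma 2.7 gives (c).

*(c) implies (d).* Let $\psi$ be a bimodule projection of $\Lambda$ onto $\mathcal N$. Transposition acts on forms by $(a\,\mathrm dv\,b)^\top=b^\top\mathrm dv^\top a^\top$. It commutes with $\partial$ and preserves $\mathcal N$. Replacing $\psi(\omega)$ by $\frac12(\psi(\omega)+\psi(\omega^\top)^\top)$, we may assume that $\psi$ commutes with transposition.

Then (3.3) holds for some $u_i\in e_{t(i)}\mathcal Ie_{t'(i)}$. The left side of (3.4) is now zero, so $x-u$ is a dissolving formula. ∎

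**Remark 3.4.** The proof shows that a tangent projector given by one tuple $\pi$ in all sizes is the Jacobian of a dissolving formula. On the Stiefel manifold, the orthogonal projector satisfies

$$
\mathrm dx-\pi=\tfrac12x(x^\top\mathrm dx+\mathrm dx^\top x)=\partial\big(\tfrac12(xx^\top x-x)\big).
$$

This recovers the cubic of [1].

### 3.3 First-order relationship

Fix a dissolving formula $\mathcal A$ and a radius $R\ge1$. Define the penalty function

$$
h(X)=f(\mathcal A(X))+\frac\beta2\|X-\mathcal A(X)\|_F^2 .
$$

We use the following set and constants.

- $\Omega$ is the set of $X\in\mathbb E_n$ such that $\|X-Y\|_2<\delta$ for some $Y\in\mathcal M_n$ with $\|Y\|_2\le R$.
- $M_1$ is the maximum of $\|\nabla f(X)\|_2$ over $\|X\|_2\le R+1$.
- $M_2$ is the maximum of $\|\nabla^2f(X)[E]\|_F$ over $\|X\|_2\le R+1$ and $\|E\|_F\le1$.

The radius $\delta>0$ and all constants $C$ below depend only on $\mathcal A$ and $R$. They do not depend on $n$ or $f$.

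Each term of $\mathrm D^2\mathcal A(X)[E,E']$ is a product with one factor from $E$ and one from $E'$. So for $\|X\|_2\le R+1$,

$$
\|\mathrm D^2\mathcal A(X)[E,E']\|_*\le C\|E\|_F\|E'\|_F,\qquad 
\|\mathrm D^2\mathcal A(X)[E,E']\|\le C\|E\|_2\|E'\|,\qquad \|J_XE\|\le C\|E\|. \tag{3.5}
$$

The unmarked norm may be either $\|\cdot\|_2$ or $\|\cdot\|_F$.

**Lemma 3.5.** If $\delta$ is small enough, every $X\in\Omega$ can be written as $X=Y+N$ with $Y\in\mathcal M_n$, $J_YN=0$ and $\|N\|_2\le C\delta$.

*Proof.* Start from a feasible $Y_0$ with $\|Y_0\|_2\le R$ and $\|X-Y_0\|_2<\delta$. Put $W_l=J_{Y_l}(X-Y_l)$. Let $Y_{l+1}$ be the time-one point of the flow $\dot Y=J_YW_l$ from $Y_l$. It is feasible by Lemma 3.1.

Since $J_{Y_l}W_l=W_l$, the bounds (3.5) give $\|Y_{l+1}-Y_l-W_l\|_2\le C\|W_l\|_2^2$. Since $J_{Y_l}(X-Y_l-W_l)=0$, they also give

$$
\|W_{l+1}\|_2\le C\big(\|X-Y_{l+1}\|_2+\|W_l\|_2\big)\|W_l\|_2 .
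$$

We have $\|W_0\|_2\le C\delta$. For small $\delta$, induction yields

$$
\|W_l\|_2\le2^{-l}\|W_0\|_2,\qquad \|Y_{l+1}-Y_l\|_2\le2\|W_l\|_2,\qquad \|X-Y_l\|_2\le\delta+4\|W_0\|_2 ,
$$

and all the flows stay in the ball of radius $R+1$. The limit of the $Y_l$ has the required properties. ∎

**Theorem 3.6.** There are $\delta,C>0$, depending only on $\mathcal A$ and $R$, with the following property. If $\beta>C(M_1+M_2)$, then for every $X\in\Omega$ there is a feasible $Y$ such that

$$
\|\operatorname{grad}f(Y)\|_F+\beta\|X-Y\|_F\le C\|\nabla h(X)\|_F,\qquad h(X)\ge f(Y)+\frac\beta4\|X-Y\|_F^2 . \tag{3.6}
$$

Moreover, $h$ and MCP have the same first-order stationary points in $\Omega$.

*Proof.* Write $X=Y+N$ as in Lemma 3.5. For small $\delta$, the segment from $Y$ to $X$ and its image under $\mathcal A$ lie in the ball of radius $R+1$.

Since $J_YN=0$, Taylor's formula and (3.5) apply to both $\mathcal A(X)-Y$ and $J_XN$. Each has nuclear norm at most $C\|N\|_F^2$ and Frobenius norm at most $C\delta\|N\|_F$. We choose $\delta$ so that the latter bound is at most $\|N\|_F/10$. As $u(X)=N-(\mathcal A(X)-Y)$, we obtain

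$$
\langle\nabla h(X),N\rangle=\langle\nabla f(\mathcal A(X)),J_XN\rangle+\beta\langle u(X),N-J_XN\rangle\ge\Big(\frac{3\beta}4-CM_1\Big)\|N\|_F^2,
$$

$$
h(X)-f(Y)\ge\Big(\frac{3\beta}8-CM_1\Big)\|N\|_F^2 .
$$

For $\beta$ above the threshold, these give the second inequality in (3.6) and the bound $\beta\|N\|_F\le2\|\nabla h(X)\|_F$.

The Hessian of $h$ is

$$
\nabla^2h(X)[E,E']=\nabla^2f(\mathcal A(X))[J_XE,J_XE']+\big\langle\nabla f(\mathcal A(X))-\beta u(X),\mathrm D^2\mathcal A(X)[E,E']\big\rangle+\beta\langle E-J_XE,E'-J_XE'\rangle . \tag{3.7}
$$

By (3.5), its norm on the segment is at most $C(M_1+M_2+\beta)$. Hence

$$
\|\nabla h(Y)\|_F\le\|\nabla h(X)\|_F+C\beta\|N\|_F\le C\|\nabla h(X)\|_F .
$$

Since $h=f$ on $\mathcal M_n$, the Riemannian gradient $\operatorname{grad}f(Y)$ is the orthogonal projection of $\nabla h(Y)$ onto $\mathcal T_Y$. This proves (3.6).

In particular, stationary points of $h$ in $\Omega$ are feasible. At a feasible $Y$ we have $\nabla h(Y)=J_Y^*\nabla f(Y)$, which vanishes exactly when $\nabla f(Y)\perp\mathcal T_Y$. ∎

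### 3.4 Second-order relationship

**Theorem 3.7.** Under the conditions of Theorem 3.6, with $C$ large enough, $h$ and MCP have the same second-order stationary points and the same local minimizers in $\Omega$. At each stationary point in $\Omega$, the Hessian of $h$ and the Riemannian Hessian of $f$ have the same numbers of negative and zero eigenvalues.

*Proof.* Let $Y\in\Omega$ be stationary, and let $T\in\mathcal T_Y$ and $N\in\ker J_Y$. Since $\nabla h(Y)=0$ and $h=f$ on $\mathcal M_n$, the form $\nabla^2h(Y)[T,T]$ is the Riemannian Hessian of $f$.

Differentiate $J^2=J$ along a feasible curve with velocity $T$, and apply the result to $N$. This shows that $\mathrm D^2\mathcal A(Y)[T,N]\in\mathcal T_Y$. As $\nabla f(Y)\perp\mathcal T_Y$, formula (3.7) gives

$$
\nabla^2h(Y)[T,N]=0,\qquad \nabla^2h(Y)[N,N]\ge(\beta-CM_1)\|N\|_F^2 .
$$

Since $\mathbb E_n=\mathcal T_Y\oplus\ker J_Y$, the claims about Hessians follow from Sylvester's law of inertia.

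A local minimizer of $h$ in $\Omega$ is feasible, so it is a local minimizer of MCP. Conversely, let $Y^*\in\Omega$ be a local minimizer of MCP. The point $Y$ in (3.6) satisfies $\|X-Y\|_F\le2\|u(X)\|_F$, so it tends to $Y^*$ as $X\to Y^*$. Hence $h(X)\ge f(Y)\ge h(Y^*)$ for $X$ near $Y^*$. ∎

**Remark 3.8.** Suppose that $\|Y\|_2\le R$ on $\mathcal M_n$, that $X^0$ is feasible, and that also $\beta\ge16(f(X^0)-\min_{\mathcal M_n}f)/\delta^2$. By (3.6), every $X\in\Omega$ with $h(X)\le h(X^0)$ lies within $\delta/2$ of $\mathcal M_n$. So a descent method started at $X^0$, with steps shorter than $\delta/2$, never leaves $\Omega$.

## 4 Application

### 4.1 Examples

**Finite-dimensional coordinate algebras.** If $\dim\mathcal R<\infty$, a finite direct sum of feasible points represents $\mathcal R$ faithfully as a matrix algebra closed under transposition. Such an algebra is semisimple, hence quasi-free. This gives dissolving formulas for symmetric matrices with spectrum in a fixed finite set, projective measurements, anticommuting symmetric involutions, and orthogonal representations of finite groups.

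**Fixed-rank matrices.** The four Penrose equations define the pairs $(X,W)$ with $W=X^\dagger$. The rank $\operatorname{tr}(XW)$ is locally constant on this set. By the derivative formula for the pseudoinverse [17], a tangent projector is $(E,F)\mapsto(E',F')$, where

$$
E'=E-(I-XW)E(I-WX),\qquad F'=-WE'W+WW^\top E'^\top(I-XW)+(I-WX)E'^\top W^\top W .
$$

So condition (b) holds. Fixed-rank optimization thus has an unconstrained penalty function that uses only products and is exact near the pairs with $\|X\|_2,\|X^\dagger\|_2\le R$.

**Smoothness is not sufficient.** Consider skew-symmetric $X_1,X_2,X_3$ subject to $X_1X_2-X_2X_1=X_3$ and its cyclic permutations. Each $\mathcal M_n$ is a finite union of compact orbits, hence a manifold. Finite-dimensional representations separate the enveloping algebra of $\mathfrak{so}(3)$, so this algebra is $\mathcal R$. It is not quasi-free, because $H^3(\mathfrak{so}(3),\mathbb R)\neq0$. By Theorem 3.3, no bounded number of products dissolves these constraints in all sizes.

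### 4.2 Group constraints

Let $\Gamma$ be a group with a finite generating set $\Sigma$ and finitely many relators $w$. Its *group constraints* on square matrices $(X_s)_{s\in\Sigma}$ are

$$
X_s^\top X_s=I,\qquad w(X)=I,
$$

where $s^{-1}$ is read as $X_s^\top$. A group is *virtually free* if it has a free subgroup, possibly trivial, of finite index.

We use the following published results; see also [18].

- **(G1)** For a finitely generated group, three conditions are equivalent: its cohomological dimension over $\mathbb R$ is at most one; it acts on a tree with finite vertex stabilizers; it is virtually free [13, 18].
- **(G2)** A finitely presented group acts without inversions on a tree with finitely many edge orbits and finite edge stabilizers, such that each vertex stabilizer is finite or one-ended [19].
- **(G3)** Finitely generated linear groups are residually finite [20].

**Proposition 4.1.** The group constraints of $\Gamma$ have a dissolving formula if and only if the largest residually finite quotient $\bar\Gamma$ of $\Gamma$ is virtually free.

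*Proof.* By (G3), every feasible point is a representation of $\bar\Gamma$. The regular representations of finite quotients separate $\mathbb R[\bar\Gamma]$, so $\mathcal R=\mathbb R[\bar\Gamma]$. The Hochschild dimension of a group algebra equals the cohomological dimension of the group over $\mathbb R$. Now apply (G1) and Theorem 3.3. ∎

We next remove the restriction to polynomials. Let $H$ be a group with a finite generating set $\Sigma$, and view $(x,s)\in H\times\Sigma$ as an edge from $x$ to $xs$. Write $\chi$ for indicator functions, and define $\operatorname{div}\chi_{(x,s)}=\chi_{xs}-\chi_x$. The group acts on vertices and edges by left translation. A *flow cocycle* is a map $b:H\to\ell^1(H\times\Sigma)$ such that

$$
b(xy)=b(x)+x\,b(y),\qquad \operatorname{div}b(x)=\chi_x-\chi_1 .
$$

**Lemma 4.2.** Let $\Gamma$ be finitely presented and residually finite. Suppose that there are a constant $L$ and dissolving mappings $\mathcal A_n$ such that

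$$
\|\mathrm D\mathcal A_n(Y)[E]\|_2\le L\|E\|_2\qquad\text{for all }n,\ Y\in\mathcal M_n,\ E\in\mathbb E_n . \tag{4.1}
$$

Then $\Gamma$ has a flow cocycle.

*Proof.* Let $Q$ be a finite quotient of $\Gamma$. Let $\Gamma$ act on $\mathbb R^Q$ by $(\gamma\xi)(x)=\xi(x\gamma)$, and let $Y_\gamma$ be the matrix of this action on $\mathbb R^Q\otimes\mathbb R^2$. With $K=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$, put

$$
S(\xi)=\operatorname{Diag}(\xi)\otimes K,\qquad \kappa(Z)(x)=\tfrac12\langle K,Z_{xx}\rangle ,
$$

where $Z_{xx}$ is a diagonal $2\times2$ block of $Z$. Then $\kappa(S(\xi))=\xi$, $\|S(\xi)\|_2=\|\xi\|_\infty$ and $\|\kappa(Z)\|_\infty\le\|Z\|_2$. Both maps intertwine the action of $\gamma$ with conjugation by $Y_\gamma$.

For $\theta:Q\times\Sigma\to\mathbb R$, define

$$
E_s=S(\theta(\cdot,s))Y_s,\qquad Z_s=\big(\mathrm D\mathcal A_{2|Q|}(Y)[E]\big)_sY_s^\top,\qquad (p\theta)(\cdot,s)=\kappa(Z_s).
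$$

The linear map $p$ has three properties.

1. By (4.1), $\|p\theta\|_\infty\le L\|\theta\|_\infty$.
2. If $\theta(x,s)=\xi(xs)-\xi(x)$, then $E=-[S(\xi),Y]$, and so $p\theta=\theta$.
3. Let the path of a relator $w$, started at $1$, cross the edges $(\gamma_l,s_l)$ with signs $\epsilon_l$. Then $\sum_l\epsilon_l(p\theta)(x\gamma_l,s_l)=0$ for all $x\in Q$.

For the third property, recall that $\mathrm D\mathcal A_{2|Q|}(Y)[E]\in\mathcal T_Y$. Differentiating $X_sX_s^\top=I$ shows that $Z_s$ is skew-symmetric. Differentiating $w(X)=I$ then gives $\sum_l\epsilon_lY_{\gamma_l}Z_{s_l}Y_{\gamma_l}^\top=0$, and we apply $\kappa$.

Averaging $p$ over left translations by $Q$ preserves all three properties. So we may assume that $p$ commutes with these translations. Put $b_s=p^*\chi_{(1,s)}$. By duality,

$$
\|b_s\|_1\le L,\qquad \operatorname{div}b_s=\chi_s-\chi_1,\qquad \sum_l\epsilon_l\,\gamma_lb_{s_l}=0\ \text{ for each relator}, \tag{4.2}
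$$

where $\gamma_l$ now acts by left translation.

Choose quotients $Q_j$ that are injective on the ball of radius $j$ in $\Gamma$. Lift the functions $b_s$ to $\Gamma\times\Sigma$, and pass to a pointwise convergent subsequence. The two equations in (4.2) involve finitely many values at each point, so they hold on $\Gamma$ in the limit. The norm bound holds on every ball, hence on $\Gamma$.

The last equation in (4.2) says that $s\mapsto b_s$ extends to a cocycle of $\Gamma$. The middle equation then extends from the generators to all elements. ∎

For a finitely generated group $H$, let $B_r$ be the ball of radius $r$ for the word length $|\cdot|$. For $A\subset H$, put $\operatorname{per}(A)=\sum_{s\in\Sigma}|sA\,\triangle\,A|$. The group is *one-ended* if it is infinite and every set of finite perimeter is finite or cofinite. The next proof starts with the averaging argument of Coulhon and Saloff-Coste [21].

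**Lemma 4.3.** If $H$ is infinite, $A\subset H$ is finite and $\ell\ge1$ is an integer, then $|A\cap B_\ell|\le24\,\ell\operatorname{per}(A)$.

*Proof.* Assume $A\ne\emptyset$, and let $r$ be minimal with $|B_r|\ge2|A|$. For each $x\in A$, at least half of the points $yx$ with $y\in B_r$ lie outside $A$. So some $y\in B_r$ satisfies $|yA\setminus A|\ge|A|/2$. Since $|yA\,\triangle\,A|\le|y|\operatorname{per}(A)$, we get $|A|\le2r\operatorname{per}(A)$. This settles the case $r\le2\ell$.

Otherwise, choose $x_j$ with $|x_j|=3\ell j$ for $j\ge0$. The sets $x_jB_\ell$ are disjoint, and at least $r/(6\ell)$ of them lie in $B_{r-1}$. Therefore

$$
\frac r{6\ell}|B_\ell|\le|B_{r-1}|<2|A|\le4r\operatorname{per}(A). \qquad\blacksquare
$$

For $\mathbb Z^2$, the following obstruction is related to the non-embeddability of the planar earthmover metric into $L^1$ [22].

**Lemma 4.4.** A finitely presented group with a flow cocycle is virtually free.

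*Proof.* Suppose that $\Gamma$ has a flow cocycle $b$ and is not virtually free.

*Step 1: a one-ended subgroup has a flow cocycle.* Take the tree in (G2). By (G1), some vertex $o$ has a one-ended stabilizer $H$. For $\gamma\notin H$, let $\eta(\gamma)$ be the first edge of the path from $o$ to $\gamma o$. Then $\eta(y\gamma)=y\eta(\gamma)$ for $y\in H$.

The edges at $o$ form finitely many $H$-orbits, with representatives $\eta_1,\dots,\eta_m$. Working coset by coset, choose an $H$-equivariant map $\rho:\Gamma\to H$ that is the identity on $H$ and satisfies $\rho(\gamma)^{-1}\eta(\gamma)\in\{\eta_1,\dots,\eta_m\}$ for $\gamma\notin H$.

We claim that the set $\Sigma'$ of all elements $\rho(\gamma)^{-1}\rho(\gamma s)$ is finite. There are two cases.

- The path from $\gamma o$ to $\gamma so$ avoids $o$. Then $\eta(\gamma)=\eta(\gamma s)$, so the element lies in the finite stabilizer of some $\eta_j$.
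- The path meets $o$. Then $\gamma^{-1}o$ lies on the path from $o$ to $so$. This leaves finitely many cosets $H\gamma$, and the element depends only on $H\gamma$ and $s$.

The set $\Sigma'$ generates $H$. Push $\ell^1$ functions forward along the map

$$
(\gamma,s)\mapsto\big(\rho(\gamma),\rho(\gamma)^{-1}\rho(\gamma s)\big).
$$

This operation commutes with the action of $H$ and with the divergence. It turns $b|_H$ into a flow cocycle of $H$. We now write $b$ and $\Sigma$ for this cocycle and for $\Sigma'$.

*Step 2: a point source with a decaying flow.* Put $\varphi(x,s)=b(x^{-1})(1,s)$. The cocycle identity gives $b(y)=y\varphi-\varphi$ for all $y\in H$. Hence $\operatorname{div}\varphi-\chi_1$ is invariant under translation, so it is constant.

For $\varphi_s=\varphi(\cdot,s)$, the coarea formula gives

$$
\int_{\mathbb R}\operatorname{per}(\{\varphi_s>\tau\})\,\mathrm d\tau=\sum_{s'\in\Sigma}\sum_{x\in H}|\varphi_s(s'x)-\varphi_s(x)|\le\sum_{s'\in\Sigma}\|b(s'^{-1})\|_1<\infty . \tag{4.3}
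$$

In particular, $\varphi_s$ is bounded. Since $H$ is one-ended, almost every set $\{\varphi_s>\tau\}$ is finite or cofinite. Let $a_s$ be the infimum of those $\tau$ for which it is finite. Then $\{|\varphi_s-a_s|>\tau\}$ is finite for every $\tau>0$.

Subtracting $a_s$ from $\varphi_s$ does not change $\operatorname{div}\varphi$. So we may assume that $\varphi$ tends to zero at infinity. The constant above is then zero, and $\operatorname{div}\varphi=\chi_1$.

*Step 3: a contradiction.* Pair this equation with the finitely supported function $\zeta(x)=\max\{0,1-|x|/\ell\}$. With $A_{s,\tau}=\{|\varphi_s|>\tau\}$, we get

$$
1=\sum_{x,s}\varphi(x,s)\big(\zeta(xs)-\zeta(x)\big)\le\frac1\ell\sum_s\sum_{x\in B_\ell}|\varphi_s(x)|=\sum_s\int_0^\infty\frac{|A_{s,\tau}\cap B_\ell|}{\ell}\,\mathrm d\tau .
$$

Each $A_{s,\tau}$ is finite, so the integrand tends to zero as $\ell\to\infty$. By Lemma 4.3 it is at most $24\operatorname{per}(A_{s,\tau})$. This bound is integrable by the coarea formula, because the variation of $|\varphi_s|$ is at most that of $\varphi_s$ in (4.3). Dominated convergence gives $1\le0$. ∎

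**Theorem 4.5.** For the group constraints of a finitely presented, residually finite group $\Gamma$, the following are equivalent.

1. There are dissolving mappings $\mathcal A_n$, of any form, that satisfy (4.1) with $L$ independent of $n$.
2. A dissolving formula exists.
3. The group $\Gamma$ is virtually free.

*Proof.* Lemmas 4.2 and 4.4 show that 1 implies 3. Proposition 4.1 shows that 3 implies 2. Feasible points have spectral norm at most one, so 2 implies 1 by (3.5). ∎

**Remark 4.6.** The bound (4.1) holds for any fixed composition of sums, products, transposes, and inverses or square roots of uniformly positive definite matrices. So these further operations dissolve no constraints in Theorem 4.5 that products alone cannot.

For example, $SL_3(\mathbb Z)$ has property (T). By Weil's rigidity theorem [23], each $\mathcal M_n$ is a finite union of compact orbits, and the nearest-point projection is a dissolving mapping in every size. The group contains $\mathbb Z^2$, so it is not virtually free. Hence neither these projections nor any other family of dissolving mappings satisfies (4.1).

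### 4.3 Undecidability

**Corollary 4.7.** No algorithm decides whether a given finite system of matrix equations with integer coefficients has a dissolving formula.

*Proof.* Bridson and Wilton [24] proved that no algorithm decides whether a finitely presented group $\Gamma$ has a nontrivial finite quotient. Consider the group constraints of $G=(\Gamma*\Gamma)\times\mathbb Z$.

If $\Gamma$ has no such quotient, then $\bar G=\mathbb Z$, and a formula exists by Proposition 4.1.

If $\Gamma$ has a nontrivial finite quotient $Q$, then $\bar G$ maps onto the residually finite group $(Q*Q)\times\mathbb Z$. Choose an element of $\Gamma*\Gamma$ whose image in $Q*Q$ has infinite order. Together with the central factor, it generates a copy of $\mathbb Z^2$ in $\bar G$. So $\bar G$ is not virtually free, and no formula exists. ∎

## 5 Conclusion

For polynomial matrix equations with scalar coefficients, the construction behind ExPen extends with a bounded number of products exactly when the coordinate algebra is quasi-free. This is also exactly when the feasible sets are manifolds with tangent projectors of bounded degree. In that case, one formula gives a smooth penalty function that is exact near the feasible points of bounded spectral norm, with constants independent of the size.

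For constraints given by a finitely presented, residually finite group, the same limit applies to all dissolving mappings with uniformly bounded Jacobians in the spectral norm. We have not characterized such mappings for general constraints, and we have not treated constraints that contain data matrices.
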